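\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,a4wide}

\numberwithin{equation}{section}

\newcommand{\mC}{\mathbb{C}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\Cg}{\mathbb{C}_{\scriptscriptstyle>0}}
\newcommand{\Cge}{\mathbb{C}_{\scriptscriptstyle\geq0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Cl}{\operatorname{Cl}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Corona theorems for translation invariant algebras]{Corona theorems for translation invariant subalgebras of the Hardy algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $B$ be a translation invariant unital $C^*$-algebra of bounded uniformly continuous functions on the imaginary axis, and let $B_+=B\cap H^\infty$. The algebra $A_0+AP_+$, for which Frentz and Sasane proved the corona theorem, is of this form. We prove the following.
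\begin{enumerate}
\item The matrix corona theorem holds in $B_+$, with the same infimum of norms of solutions as in $H^\infty$, if $B$ has a unique invariant mean. The same is true in $A_0+AA_+$, where $AA$ consists of the uniformly continuous almost automorphic functions.
\item Every matrix corona problem in $H^\infty$ has a solution of almost minimal norm which recurs under translation, locally in $L^1$, whenever the data do.
\item For arbitrary $B$, the corona condition suffices if the Bezout equation is holomorphically solvable near the cluster values of the data as $\re s\to+\infty$. No weaker condition on a domain containing these values will do. In particular, the corona theorem holds if $B$ has fewer than continuum many ergodic means.
\item The corona theorem fails for the holomorphic distal functions.
\end{enumerate}
\end{abstract}
\maketitle

\section{Introduction}

This paper is concerned with two questions about the corona theorem for the algebra $A_0+AP_+$ of stable transfer functions: how large the solutions have to be, and how much of the almost periodicity is needed.

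Let $H^\infty$ be the algebra of bounded holomorphic functions in $\Cg=\{\re s>0\}$, viewed also as a subalgebra of $L^\infty=L^\infty(i\mR)$. Let $A_0$ consist of those elements which are continuous on $\Cge=\{\re s\geq 0\}$ and vanish at infinity, and let $AP_+$ be the closed span of the delays $e^{-\lambda s}$, $\lambda\geq0$. In the frequency domain approach to stabilization, a controller is obtained from a solution $G$ of a Bezout equation $FG=I$, where the matrix $F$ is formed from the factors of the plant \cite{Vi}. When the factorization is normalized, the norm of $G$ governs the robustness of the closed loop \cite{GS}. For a closed unital subalgebra $\mathcal A$ of $H^\infty$ and $F\in\mathcal A^{m\times n}$, we therefore set
\[
\gamma(F,\mathcal A):=\inf\{\|G\|_\infty: G\in\mathcal A^{n\times m},\ FG=I\},\qquad \gamma(F):=\gamma(F,H^\infty).
\]
Here $\|G\|_\infty$ is the supremum of the operator norm $|G(s)|$, and $\inf\emptyset=\infty$. By the theorems of Carleson \cite{Ca} and Fuhrmann \cite{Fuh}, $\gamma(F)$ is finite if and only if the \emph{corona condition} holds:
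\begin{equation}\label{cc}
\text{there is a }\delta>0\text{ such that } F(s)F(s)^*\geq\delta^2I\text{ for all }s\in\Cg .
\end{equation}
Frentz and Sasane \cite[Theorem 1.2]{FS} showed that for a pair $F$ in $A_0+AP_+$, condition \eqref{cc} implies $\gamma(F,A_0+AP_+)<\infty$. Their proof goes through the maximal ideal space and Kronecker's theorem, and gives no bound. We work in the following wider setting, where $\tau_tu(s):=u(s+it)$ for $t\in\mR$.

\begin{definition}
Let $BUC$ be the algebra of bounded uniformly continuous functions on $i\mR$. An \emph{invariant algebra} is a closed unital subalgebra $B$ of $BUC$ which is stable under complex conjugation and under all $\tau_t$. We put
\[
B_+:=B\cap H^\infty .
\]
An \emph{invariant mean} on $B$ is a positive linear functional $\mu$ with $\mu(1)=1$ and $\mu\circ\tau_t=\mu$ for all $t$. The extreme points of the set of invariant means are called \emph{ergodic means}.
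\end{definition}

Let $C_0$ be the ideal of functions in $BUC$ vanishing at infinity, and $AP$ the algebra of almost periodic functions. Then $C_0+AP$ has a unique invariant mean, and $(C_0+AP)_+=A_0+AP_+$. Two classical enlargements of $AP$ are the algebra $AA$ of uniformly continuous almost automorphic functions and the algebra $D$ of distal functions; see Section~\ref{prel} for the definitions. Neither has a unique invariant mean. They give rise to the algebras $(C_0+AA)_+=A_0+AA_+$ and $(C_0+D)_+=A_0+D_+$, both of which contain $A_0+AP_+$. We begin with the following corona theorem.

\begin{theorem}\label{main}
Let $B$ be an invariant algebra with a unique invariant mean, or let $B=AA$ or $B=C_0+AA$. For $F\in B_+^{m\times n}$, the following are equivalent:
\begin{enumerate}
\item There is a $G\in B_+^{n\times m}$ such that $FG=I$.
\item $F$ satisfies the corona condition \eqref{cc}.
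\end{enumerate}
Moreover, $\gamma(F,B_+)=\gamma(F)$ for every such $F$.
\end{theorem}

The equality holds for each individual $F$, and so every estimate in the $H^\infty$ corona theorem carries over. For instance, let $f_1,f_2$ belong to $A_0+AP_+$ or to $A_0+AA_+$, with $\delta^2\leq|f_1|^2+|f_2|^2\leq1$ and $0<\delta^2\leq1/e$. Then by \cite[Theorem 0.1]{TW} there is a solution in the same algebra with norm at most $8.4\,\delta^{-2}\log\delta^{-2}+\delta^{-1}$.

The almost automorphic case comes from a refinement of Carleson's theorem itself, in which no regularity of the data is assumed. Adapting a notion of Shcherbakov \cite{Sh} from differential equations, we call a bounded function $G$ on $i\mR$ \emph{compatible} with $F$ if, for every real sequence $(t_k)$,
\[
\tau_{t_k}F\to F\text{ in }L^1_{\rm loc}(i\mR)\quad\Longrightarrow\quad\tau_{t_k}G\to G\text{ in }L^1_{\rm loc}(i\mR).
\]

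\begin{theorem}\label{rec}
Let $F\in(H^\infty)^{m\times n}$ satisfy \eqref{cc}, and let $c>\gamma(F)$. Then there is a $G\in(H^\infty)^{n\times m}$, compatible with $F$, such that $FG=I$ and $\|G\|_\infty\leq c$. If $F$ is uniformly continuous, then $G$ can be chosen uniformly continuous.
\end{theorem}

For a general invariant algebra there is an obstruction, and it is located at infinity. Let
\[
\Cl(F):=\bigcap_{\sigma>0}\overline{\{F(s):\re s>\sigma\}} .
\]
This is a nonempty compact connected set. The next result identifies the domains in which $\Cl(F)$ can lie without causing any obstruction.

\begin{theorem}\label{dom}
Let $\Omega\subset\mC^{m\times n}$ be a connected open set of matrices of rank $m$. The following are equivalent:
\begin{enumerate}
\item For every invariant algebra $B$, every $F\in B_+^{m\times n}$ which satisfies \eqref{cc} and $\Cl(F)\subset\Omega$ has a right inverse in $B_+^{n\times m}$.
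\item For every open set $U$ with compact closure in $\Omega$, there is a holomorphic map $\Psi:U\to\mC^{n\times m}$ such that $z\Psi(z)=I$ for all $z\in U$.
\end{enumerate}
\end{theorem}

For $m=1$, statement (2) is true for every domain of holomorphy in $\mC^n\setminus\{0\}$. It is false for a spherical shell about $0$ when $n\geq2$, by Hartogs' theorem. The following consequence extends both the corona theorem and the contractibility theorem of \cite{FS}.

\begin{corollary}\label{few}
Let $B$ be an invariant algebra with fewer than continuum many ergodic means. Then every $F\in B_+^{m\times n}$ satisfying \eqref{cc} has a right inverse in $B_+^{n\times m}$, and the maximal ideal space $\mathfrak M(B_+)$ is contractible.
\end{corollary}

No equality of norms is asserted in Theorem~\ref{dom} or in Corollary~\ref{few}. Our last result shows that the distal functions behave quite differently from the almost automorphic ones.

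\begin{theorem}\label{distal}
For every $\delta\in(0,1)$ there are Lipschitz inner functions $f_1,f_2\in D_+$ with $\max\{|f_1|,|f_2|\}\geq\delta$ on $\Cge$, such that the equation $f_1g_1+f_2g_2=1$ has no solution $g_1,g_2\in A_0+D_+$.
\end{theorem}

The invariant algebra generated by $f_1,f_2$ is the algebra of continuous functions on a minimal distal metric flow. Being separable, it has at most continuum many ergodic means. So the cardinality bound in Corollary~\ref{few} is sharp.

These results are related to earlier work as follows.
\begin{enumerate}
\item The corona theorem for $AP_+$ rests on the work of Arens and Singer \cite{AS}; see also \cite{Bot}. Solutions with a norm constraint are studied in \cite{RS} for absolutely convergent almost periodic series. Equality of the best corona bounds with those of $H^\infty$ is proved in \cite{ST} for the disc algebra and related algebras.
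\item $B_+$ is the algebra of analytic functions on the flow $\mathfrak M(B)$, in the sense of Forelli. For flows with a unique invariant measure, Muhly \cite{M1,M2} proved that this is a Dirichlet algebra and described its maximal ideal space. In that case the equivalence of (1) and (2) in Theorem~\ref{main} is essentially his, and what we add is the equality of norms.
\item The idea of deriving corona theorems on flows from the half-plane theorem by averaging is due to Xia \cite{X}, who used it for ergodic Hardy spaces; see also \cite{T1}. Tanaka \cite{T2} constructed a minimal flow whose analytic algebra is not Dirichlet. The flow in Theorem~\ref{distal} is a skew product of the kind introduced by Furstenberg \cite{F1}.
\end{enumerate}

The remaining sections are arranged in this way:
\begin{enumerate}
\item Section 2 fixes notation and collects standard tools.
\item Section 3 constructs solutions which commute with translations and are almost holomorphic.
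\item Section 4 proves Theorem~\ref{main} when the invariant mean is unique.
\item Section 5 proves Theorem~\ref{rec}, and Section 6 deduces the rest of Theorem~\ref{main}.
\item Section 7 proves Theorem~\ref{dom} and Corollary~\ref{few}.
\item Section 8 proves Theorem~\ref{distal}.
\end{enumerate}

\section{Preliminaries and notation}\label{prel}

We say that a matrix lies in a function space if its entries do. For $k\in L^1(i\mR)$ and $u\in L^\infty$, let $k*u=\int k(it)\tau_{-t}u\,dt$. An invariant algebra is stable under these convolutions, and under composition of tuples with continuous functions.

The \emph{spectrum} of $u$ is the support of the distribution $\widehat u(\lambda)=\int u(it)e^{i\lambda t}dt$. The spectrum of $k*u$ is contained in the spectra of both $k$ and $u$. For $\lambda\in\mR$, the weak-$*$ closed space
\[
H^\infty_\lambda:=e^{-\lambda s}H^\infty\subset L^\infty
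\]
consists of the bounded functions with spectrum in $[\lambda,\infty)$. The ideal of \emph{delayed} elements of $B_+$ is
\[
B_{++}:=\bigcup_{\lambda>0}\big(B\cap H_\lambda^\infty\big).
\]
Let $P_\sigma(it)=\frac{\sigma}{\pi(\sigma^2+t^2)}$ and $S_\sigma u=P_\sigma*u$. Thus $S_\sigma u=u(\cdot+\sigma)$ for $u\in H^\infty$.

Three elementary observations will be used repeatedly. First, if $F\in BUC$, $G\in L^\infty$ and $FG=I$, then
\begin{equation}\label{smooth}
\|I-FS_\sigma G\|_\infty\leq\|G\|_\infty\int P_\sigma(it)\|\tau_{-t}F-F\|_\infty\,dt\longrightarrow0\qquad(\sigma\to0).
\end{equation}
Second, if $F,G$ lie in $B_+$ and $\|I-FG\|_\infty\leq\eps<1$, then $G(FG)^{-1}$ lies in $B_+$, and so
\begin{equation}\label{corr}
\gamma(F,B_+)\leq\|G\|_\infty/(1-\eps).
\end{equation}
Third, if $\re\phi\geq0$, $0<\alpha\leq1$ and $p=(1+\phi)^{-\alpha}$, then $|\arg p|\leq\pi\alpha/2$, and so
\begin{equation}\label{cut}
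|p|\leq(1+\re\phi)^{-\alpha}\leq 1,\qquad\big|p-|p|\big|\leq2\alpha,\qquad|p|+|1-p|\leq1+2\alpha .
\end{equation}
This is the usual way of making holomorphic cut-off functions nearly real.

Let $d\varpi=P_1(it)\,dt$, and let $\|\cdot\|_\varpi$ be the norm of $L^1(\varpi)$. The translations form a strongly continuous group on this space. For uniformly bounded sequences, convergence in $L^1(\varpi)$ is the same as convergence in $L^1_{\rm loc}$, and we call it \emph{local convergence}. It implies weak-$*$ convergence, and locally uniform convergence of the Poisson integrals in $\Cg$. For equicontinuous sequences it is locally uniform convergence on the axis.

\begin{definition}
The \emph{hull} $X(F)$ of a matrix or tuple $F$ in $L^\infty$ is the closure of $\{\tau_tF:t\in\mR\}$ in $L^1(\varpi)$.
\end{definition}

If $F$ lies in $H^\infty$, then so does each $x\in X(F)$, and Montel's theorem gives
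\begin{equation}\label{montel}
\gamma(x)\leq\gamma(F)\qquad(x\in X(F)).
\end{equation}
It also shows that these infima are attained when finite. If $F$ lies in an invariant algebra $B$, then $X(F)$ is compact, and by the Stone--Weierstrass theorem
\begin{equation}\label{SW}
\text{the function }i\omega\mapsto\Theta(\tau_\omega F)\text{ belongs to }B\text{ for every }\Theta\in C(X(F)).
\end{equation}

\begin{definition}
A function $u\in BUC$ is called
\begin{enumerate}
\item \emph{almost automorphic} if $\tau_{t_k}u\to v$ locally implies $\tau_{-t_k}v\to u$ locally;
\item \emph{distal} if its hull is a distal flow, that is, $\inf_t\|\tau_tx-\tau_ty\|_\varpi>0$ for all $x\neq y$ in $X(u)$.
\end{enumerate}
\end{definition}

These functions form invariant algebras $AA$ and $D$ containing $AP$; see \cite{Ve} and \cite{Kn}. Products, subflows and factors of distal flows are distal, and a distal flow with a dense orbit is minimal \cite{El,F2}. The sum of a closed ideal and a $C^*$-subalgebra is closed, so $C_0+B$ is an invariant algebra whenever $B$ is.

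\begin{lemma}\label{split}
Let $B$ be $AP$, $AA$ or $D$. For every tuple $u$ in $B$ there are $t_k\to\infty$ with $\tau_{t_k}u\to u$ locally. Moreover, $(C_0+B)_+=A_0+B_+$.
\end{lemma}

\begin{proof}
For $D$ the first statement follows from minimality. For $AA\supset AP$, take $t_k\to\infty$ with $\tau_{t_k}u\to v$. Then $\tau_{-t_k}v\to u$, and so $\tau_{t_{l(k)}-t_k}u\to u$ if $l(k)$ grows fast enough. Now let $u_0+u\in H^\infty$, with $u_0\in C_0$ and $u\in B$. By the first statement $u\in X(u_0+u)$. Hence $u\in H^\infty$ and $u_0\in C_0\cap H^\infty=A_0$.
\end{proof}

The next lemma is standard (compare \cite{M1}). We include the short proof.

\begin{lemma}\label{gap}
Let $B$ be an invariant algebra.
\begin{enumerate}
\item If $u\in B_+$ and $\|S_\sigma u\|_\infty\to0$ as $\sigma\to\infty$, then $u$ is in the closure of $B_{++}$.
\item If $\sigma_k\to\infty$ and $\omega_k\in\mR$, then every weak-$*$ cluster point of the functionals $u\mapsto(S_{\sigma_k}u)(i\omega_k)$ is an invariant mean.
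\item If $B$ has a unique invariant mean $\mu$, then $\|S_\sigma u-\mu(u)\|_\infty\to0$ as $\sigma\to\infty$ for all $u\in B$, and the functions $a+q_1+\overline{q_2}$, with $a\in\mC$ and $q_1,q_2\in B_{++}$, are dense in $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a Schwartz function $V$ such that $\widehat V$ has compact support and equals $1$ on $[-1,1]$. Put $V_\eta(it)=\eta V(i\eta t)$. The function $\widehat V(\lambda)e^{|\lambda|}$ is Lipschitz with compact support, so it equals $\widehat W$ for some $W\in L^1$. With the same scaling, $V_\eta=W_\eta*P_{1/\eta}$, whence
\begin{equation}\label{VW}
\|V_\eta*u\|_\infty\leq\|W\|_1\|S_{1/\eta}u\|_\infty .
\end{equation}
For $u\in B_+$ we have $u-V_\eta*u\in B\cap H^\infty_\eta$, and (1) follows.

Statement (2) holds because $\|\tau_tP_\sigma-P_\sigma\|_1\to0$ as $\sigma\to\infty$. It implies the first part of (3). Applying \eqref{VW} to $u-\mu(u)$, we then find that $(V_{1/\eta}-V_\eta)*u\to u-\mu(u)$ uniformly as $\eta\to0$. The transform of $V_{1/\eta}-V_\eta$ is smooth, has compact support, and vanishes near $0$. Splitting it into its parts on the two half-lines gives $q_1$ and $\overline{q_2}$.
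\end{proof}

\section{Almost holomorphic solutions of the Bezout equation}

In this section we solve $FG=I$ in a translation invariant way, at the cost of an arbitrarily short interval of negative frequencies. We use Michael's selection theorem \cite{Mi}.

\begin{proposition}\label{michael}
For each $x$ in a metric space, let $\Sigma(x)$ be a nonempty closed convex subset of a fixed Banach space. Suppose that $\operatorname{dist}(G,\Sigma(x_k))\to0$ whenever $x_k\to x$ and $G\in\Sigma(x)$. Then there is a continuous map $\Phi$ with $\Phi(x)\in\Sigma(x)$ for all $x$.
\end{proposition}

\begin{lemma}\label{equiv}
Let $F\in(H^\infty)^{m\times n}$, $\gamma(F)<c<\infty$ and $\eta>0$. There is a continuous map $\Gamma:X(F)\to L^1(\varpi)^{n\times m}$ such that, for all $x\in X(F)$ and $t\in\mR$,
\[
\Gamma(\tau_tx)=\tau_t\Gamma(x),\qquad x\Gamma(x)=I,\qquad\|\Gamma(x)\|_\infty\leq c,\qquad\Gamma(x)\in (H^\infty_{-\eta})^{n\times m}.
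\]
\end{lemma}

\begin{proof}
Let $\Sigma(x)$ be the set of all $G\in(H^\infty)^{n\times m}$ with $xG=I$ and $\|G\|_\infty\leq c$. It is convex and closed in $L^1(\varpi)^{n\times m}$. By \eqref{montel} it contains an element of norm at most $\gamma(F)$, so the elements with $\|G\|_\infty<c$ are dense in it. It is enough to check the hypothesis of Proposition~\ref{michael} for such $G$.

Let $x_k\to x$, and choose $G_k\in\Sigma(x_k)$ with $\|G_k\|_\infty\leq\gamma(F)$. Fix $\alpha\in(0,1)$ with
\[
(1+2\alpha)\max\{\|G\|_\infty,\gamma(F)\}<c .
\]
The functions $w_k=|I-x_kG|$ on the axis have a common bound $M$, and $\|w_k\|_\varpi\to0$. Choose $N_k\to\infty$ with $N_k\|w_k\|_\varpi\to0$. Let $\phi_k$ be the holomorphic function in $\Cg$ whose real part is the Poisson integral of $N_kw_k$, with $\phi_k(1)$ real. Put $p_k=(1+\phi_k)^{-\alpha}$. By \eqref{cut},
\begin{equation}\label{pw}
|p_k|w_k\leq w_k(1+N_kw_k)^{-\alpha}\leq M^{1-\alpha}N_k^{-\alpha}
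\end{equation}
almost everywhere. Also $\int|1-p_k|^2d\varpi\leq2-2p_k(1)\to0$. Since
\[
x_k\big(p_kG+(1-p_k)G_k\big)=I-p_k(I-x_kG),
\]
it follows from \eqref{cut} and \eqref{pw} that the matrices
\[
\big(p_kG+(1-p_k)G_k\big)\big(I-p_k(I-x_kG)\big)^{-1}
\]
belong to $\Sigma(x_k)$ for large $k$ and converge locally to $G$. Thus there is a continuous selection $\Phi(x)\in\Sigma(x)$.

Let $K\geq0$ be a Fej\'er kernel on $i\mR$ with integral $1$ and spectrum in $[-\eta,\eta]$. Define
\[
\Gamma(x)=\int_{\mR}\tau_{-t}\big(K\,\Phi(\tau_tx)\big)\,dt .
\]
The integrand is a continuous $L^1(\varpi)$-valued function of $(t,x)$. Its norm is at most $c\|\tau_{-t}K\|_\varpi$, which is integrable in $t$. So $\Gamma$ is well defined and continuous, and a change of variable gives $\Gamma(\tau_tx)=\tau_t\Gamma(x)$.

Each $\tau_{-t}\Phi(\tau_tx)$ is a right inverse of $x$ of norm at most $c$. At almost every point of the axis, $\Gamma(x)$ is an average of these matrices with respect to a probability density. Hence $x\Gamma(x)=I$ and $\|\Gamma(x)\|_\infty\leq c$. Finally, $K\in H^\infty_{-\eta}$, so the integrand multiplied by $e^{-\eta s}$ lies in $H^\infty$. Therefore $e^{-\eta s}\Gamma(x)$ lies in the Hardy space $H^1(\varpi)$. Being bounded, it lies in $H^\infty$.
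\end{proof}

\begin{corollary}\label{approx}
Let $B$ be an invariant algebra, $F\in B_+^{m\times n}$ and $\gamma(F)<c<\infty$. For every $l\geq1$ there is a matrix $G_l$ in $B\cap H^\infty_{-1/l}$ with $\|G_l\|_\infty\leq c$ and $\|I-FG_l\|_\infty\leq1/l$. In particular, for each $q\in B_{++}$, the matrix $qG_l$ lies in $B_{++}$ for all large $l$.
\end{corollary}

\begin{proof}
Take $\eta=1/l$ and $G_l=S_\sigma\Gamma(F)$, with $\sigma$ chosen small according to \eqref{smooth}. Since $G_l(i\omega)=(S_\sigma\Gamma(\tau_\omega F))(0)$, it lies in $B$ by \eqref{SW}.
\end{proof}

\section{Corona theorem for algebras with a unique invariant mean}

In Theorem~\ref{main}, it is clear that (1) implies (2), and that $\gamma(F)\leq\gamma(F,B_+)$. As (2) implies $\gamma(F)<\infty$, what has to be shown is that $\gamma(F,B_+)\leq c$ whenever $\gamma(F)<c<\infty$.

\begin{proof}[Proof of Theorem~\ref{main} when $B$ has a unique invariant mean]
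Identify $B$ with $C(\mathfrak M(B))$, and the mean $\mu$ with a probability measure. By Lemma~\ref{gap}(3), on $B_+$ the mean is the limit as $\re s\to+\infty$. In particular it vanishes on $B_{++}$. The same lemma shows that $\re B_+$ is dense in the real functions of $B$. This has the following consequence.

\smallskip
\noindent$(*)$ If $0\leq v_k\in B$ and $\mu(v_k)\to0$, there are $\phi_k\in B_+$ with $\re\phi_k\geq v_k$ and $\mu(\phi_k)\to0$. For fixed $\alpha\in(0,1]$, the functions $p_k=(1+\phi_k)^{-\alpha}\in B_+$ then satisfy $\mu(p_k)\to1$. Since $|p_k|\leq1$, also $p_k\to1$ in $L^2(\mu)$.
\smallskip

We first solve the equation outside a set of small measure. Let $G_l$ be as in Corollary~\ref{approx}, and let $G$ be a weak cluster point of $(G_l)$ in $L^2(\mu)^{n\times m}$. Then $|G|\leq c$ and $FG=I$ almost everywhere, and $\int qG\,d\mu=0$ for every $q\in B_{++}$. By Lemma~\ref{gap}(3), $L^2(\mu)$ is the orthogonal sum of the closures of $B_+$ and of $\{\overline q:q\in B_{++}\}$. Hence there are $A_k\in B_+^{n\times m}$ with $A_k\to G$ in $L^2(\mu)$.

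We may assume that $\|A_k\|_\infty\leq c$. Indeed, as in the Hoffman--Wermer approximation theorem (see \cite{Ga}), apply $(*)$ with $v_k=\max\{|A_k|/c-1,0\}$ and $\alpha=1$, and replace $A_k$ by $p_kA_k$.

The functions $w_k=|I-FA_k|\in B$ now have a common bound $M$, and $\mu(w_k)\to0$. Fix $\alpha\in(0,1/3)$. Choose $N_k\to\infty$ with $N_k\mu(w_k)\to0$, and apply $(*)$ with $v_k=N_kw_k$. Then \eqref{pw} holds. So for a large $k$, the function $p=p_k$ and the matrix $A=A_k$ satisfy
\[
\|p(I-FA)\|_\infty<\alpha,\qquad|1-\mu(p)|<\alpha .
\]
By Lemma~\ref{gap}(1), applied to $\mu(p)-p$, there is a $q\in B_{++}$ with $\|1-p-q\|_\infty<\alpha$. For large $l$, the matrix
\[
G'=pA+qG_l
\]
lies in $B_+$, and $\|G'\|_\infty\leq(1+3\alpha)c$ by \eqref{cut}. Moreover,
\[
I-FG'=(1-p-q)I+p(I-FA)+q(I-FG_l)
\]
has norm at most $3\alpha$ for large $l$. By \eqref{corr}, $\gamma(F,B_+)\leq c(1+3\alpha)/(1-3\alpha)$. It remains to let $\alpha\to0$.
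\end{proof}

\section{Recurrent solutions in $H^\infty$}

Without a unique mean, the matrix $A$ of the previous section is not available. Instead we build a partition of unity consisting entirely of delayed functions. It converges only locally, but that is enough for compatibility.

\begin{lemma}\label{marker}
Let $B$ be an invariant algebra on which no $\tau_t$ with $t\neq0$ is the identity. For all $\eps\in(0,1)$ and $R>0$ there is a $p\in B_{++}$ such that
\[
|p|+|1-p|\leq1+\eps\ \text{ on }i\mR,\qquad|1-p(i\omega)|\leq\eps\ \text{ for }|\omega|\leq R .
\]
\end{lemma}

\begin{proof}
Let $\alpha=\eps/8$. Choose $\rho$ so large that $\psi_0(s)=(1+s/\rho)^{-\alpha}$ satisfies $|1-\psi_0(i\omega)|\leq\alpha$ for $|\omega|\leq R+1$. Since $\psi_0\in A_0$, for a small $\eta>0$ the function
\[
\psi(s)=e^{-\eta s}(1+\eta s)^{-2}\psi_0(s)
\]
satisfies $\|\psi-\psi_0\|_\infty\leq\alpha$. Thus $\psi\in H^\infty_\eta\cap L^1$ and $|\psi(i\omega)|\leq(\eta\omega)^{-2}$. By \eqref{cut}, its values lie within $3\alpha$ of $[0,1]$. Fix $L\geq R+1$ with $4(\eta L)^{-2}\leq\alpha$.

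We claim that there is a $\nu\in B$ with $\nu\geq0$ and
\begin{equation}\label{nu}
\int_{-1}^1\nu(it)\,dt=1,\qquad\int_J\nu(it)\,dt\leq1\ \text{ for every interval }J\text{ of length }2L .
\end{equation}
The translations induce a continuous flow on $\mathfrak M(B)$. By hypothesis, evaluation at $0$ is not a periodic point. By compactness, it has a neighbourhood which is disjoint from its own translates by all $t$ with $1\leq|t|\leq2L$. Take $\chi\in B$ supported in this neighbourhood, with $\chi\geq0$ and $\chi(0)>0$.

Any two points of $\{t:\chi(it)>0\}$ are at distance less than $1$ or more than $2L$. So this set falls into clusters of diameter at most $1$, and an interval of length $2L$ meets at most one cluster. The function $\chi_1=\int_{-1}^1\tau_t\chi\,dt$ belongs to $B$, and on each cluster it equals the integral of $\chi$ over that cluster. Hence $\nu=\chi/\max\{\chi_1,\chi_1(0)\}$ satisfies \eqref{nu}.

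Now put $p=\psi*\nu\in B\cap H^\infty_\eta$, that is,
\[
p(i\omega)=\int\psi(i\omega-it)\nu(it)\,dt .
\]
The part with $|t-\omega|>L$ has modulus at most $2\sum_{j\geq1}(\eta jL)^{-2}\leq\alpha$. The remaining part lies in the closed convex hull of $0$ and the range of $\psi$. So $p(i\omega)$ is within $4\alpha$ of $[0,1]$, which gives the first inequality. If $|\omega|\leq R$, then by \eqref{nu} the mass of $\nu$ on $[\omega-L,\omega+L]$ equals $1$ and is carried by $[-1,1]$. Hence $|1-p(i\omega)|\leq3\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rec}]
Let $B$ be the set of functions in $BUC$ which are compatible with $F$. It is an invariant algebra, and it contains $S_\sigma u$ for every $\sigma>0$ and every $u\in L^\infty$ compatible with $F$. The periods of $F$ form a closed subgroup of $\mR$, and we distinguish two cases.

\medskip
\noindent{\bf Case when $F$ has a nonzero period.} Let $G_0$ be a solution in $H^\infty$ of norm $\gamma(F)$. If $F$ is constant, take the constant $G=G_0(1)$. Otherwise the group of periods is $T\mZ$ with $T>0$. Let $G$ be a weak-$*$ cluster point of $N^{-1}\sum_{j=1}^N\tau_{jT}G_0$ as $N\to\infty$. It is a $T$-periodic solution of norm $\gamma(F)$. The map $t\mapsto\tau_tF$ is continuous and injective on the compact group $\mR/T\mZ$. So $\tau_{t_k}F\to F$ forces $t_k\to0$ modulo $T$, and $G$ is compatible with $F$.

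\medskip
\noindent{\bf Case when $F$ has no nonzero period.} By the identity theorem the same is true of $S_1F$, so Lemma~\ref{marker} applies to $B$. Fix $c'\in(\gamma(F),c)$ and $\eps_j\in(0,1)$ with $\Pi:=\prod_{j\geq1}(1+\eps_j)\leq c/c'$. Let $p_j$ be given by the lemma for $\eps=\eps_j$ and $R=j$, and put
\[
r_0=1,\qquad r_j=(1-p_j)r_{j-1},\qquad q_j=p_jr_{j-1}.
\]
Then $q_j\in B\cap H^\infty_{\eta_j}$ for some $\eta_j>0$, and $q_1+\dots+q_J=1-r_J$. From $|q_j|+|r_j|\leq(1+\eps_j)|r_{j-1}|$ we get by induction
\begin{equation}\label{tail}
|r_J|\leq\Pi,\qquad\sum_{j>J}|q_j|\leq\Pi|r_J|\qquad(J\geq0).
\end{equation}
Moreover $|r_J(i\omega)|\leq\Pi\eps_J$ for $|\omega|\leq J$, $J\geq1$. Thus $r_J\to0$ boundedly and pointwise.

Let $\Gamma_j$ be given by Lemma~\ref{equiv} for $c'$ and $\eta_j$, and set
\[
G=\sum_{j\geq1}q_j\Gamma_j(F).
\]
Each term lies in $H^\infty$. By \eqref{tail} the series converges boundedly almost everywhere. Hence $G$ lies in $H^\infty$, $\|G\|_\infty\leq\Pi c'\leq c$, and $FG=I$.

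Each $\Gamma_j(F)$ is compatible with $F$, because $\Gamma_j$ is continuous and commutes with translations. So the $J$th partial sum is compatible with $F$. It differs from $G$ by at most $c|r_J|$ pointwise, and $r_J\in B$. Consequently, if $\tau_{t_k}F\to F$ locally, then
\[
\limsup_{k\to\infty}\|\tau_{t_k}G-G\|_\varpi\leq c\lim_{k\to\infty}\|\tau_{t_k}r_J\|_\varpi+c\|r_J\|_\varpi=2c\|r_J\|_\varpi .
\]
Letting $J\to\infty$ shows that $G$ is compatible with $F$.

\medskip
Finally, suppose that $F$ is uniformly continuous. In either case $F$ and $S_\sigma G$ lie in $B_+$, so \eqref{smooth} and \eqref{corr} give $\gamma(F,B_+)\leq c$. This holds for every $c>\gamma(F)$. Therefore $\gamma(F,B_+)=\gamma(F)$, which proves the last assertion.
\end{proof}

\section{Corona theorem for $A_0+AA_+$}

\begin{proof}[Proof of Theorem~\ref{main} for $B=AA$ and $B=C_0+AA$]
Let $\gamma(F)<c<\infty$. Suppose first that $F$ lies in $AA_+$. Let $G$ be a uniformly continuous solution given by Theorem~\ref{rec}. We show that $G$ is almost automorphic.

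Let $\tau_{t_k}G\to G'$ locally. By compactness of the hulls, it suffices to prove that $G''=G$ for every subsequence along which $\tau_{t_k}F\to F'$ and $\tau_{-t_k}G'\to G''$. Along such a subsequence,
\[
\lim_{k\to\infty}\lim_{l\to\infty}\tau_{t_l-t_k}(F,G)=\lim_{k\to\infty}\tau_{-t_k}(F',G')=(F,G''),
\]
because $F$ is almost automorphic. A diagonal choice gives $t_k'$ with $\tau_{t_k'}(F,G)\to(F,G'')$, and compatibility yields $G''=G$. By compactness again, each entry of $G$ is then almost automorphic. Hence $\gamma(F,AA_+)\leq c$.

Now let $F=F_0+F_1$, with $F_0$ in $A_0$ and $F_1$ in $AA_+$. By Lemma~\ref{split}, $F_1\in X(F)$, so $\gamma(F_1)<c$ by \eqref{montel}. By what was just proved, $F_1G_1=I$ for some $G_1$ in $AA_+$ of norm at most $c$. By Theorem~\ref{rec}, $FG_2=I$ for some $G_2$ in $BUC_+$ of norm at most $c$. With $p(s)=(1+s/\rho)^{-\alpha}\in A_0$, the matrix
\[
G=pG_2+(1-p)G_1=G_1+p(G_2-G_1)
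\]
lies in $A_0+AA_+$, and $\|G\|_\infty\leq(1+2\alpha)c$. Furthermore $FG-I=(1-p)F_0G_1$, which tends to $0$ uniformly as $\rho\to\infty$. Applying \eqref{corr} and then letting $\alpha\to0$, we obtain $\gamma(F,A_0+AA_+)\leq c$.
\end{proof}

\section{Corona theorem for general $B_+$}

For the necessity part of Theorem~\ref{dom} we need analytic discs which can be joined to one another. Let $U\subset\mC^{m\times n}$ be a bounded connected open set, and fix $z_0\in U$. Let $\mathcal E$ be the set of $\varphi\in(\mC+A_0)^{m\times n}$ which map $\Cge\cup\{\infty\}$ into $U$, and let
\[
\mathcal E_0=\{\varphi\in\mathcal E:\varphi(0)=\varphi(\infty)=z_0\}.
\]

\begin{lemma}\label{discs}
Every $\ell\in\mathcal E$ is the pointwise limit on $\Cge\setminus\{0\}$ of a sequence in $\mathcal E_0$.
\end{lemma}

\begin{proof}
Choose polynomial paths $\pi_0,\pi_\infty:[0,1]\to U$ which start at $\ell(0)$ and $\ell(\infty)$ respectively, and end at $z_0$. For a small $\alpha$, both map the closed $2\alpha$-neighbourhood of $[0,1]$ in $\mC$ into $U$. Put $p_k(s)=(1+ks)^{-\alpha}$, $\widetilde p_k(s)=p_k(1/s)$, and
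\[
\ell_k=\ell+\big(\pi_0\circ p_k-\ell(0)\big)+\big(\pi_\infty\circ\widetilde p_k-\ell(\infty)\big).
\]
Then $\ell_k(0)=\ell_k(\infty)=z_0$. Up to errors tending to $0$ uniformly, $\ell_k$ equals $\pi_0\circ p_k$ for $|s|\leq k^{-1/2}$, equals $\ell$ for $k^{-1/2}\leq|s|\leq k^{1/2}$, and equals $\pi_\infty\circ\widetilde p_k$ for $|s|\geq k^{1/2}$. By \eqref{cut}, these three maps take values in a fixed compact subset of $U$. So $\ell_k\in\mathcal E_0$ for large $k$, and $\ell_k(s)\to\ell(s)$ for $s\neq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{dom}]
(2)$\Rightarrow$(1). Choose an open $U\supset\Cl(F)$ with compact closure in $\Omega$, and let $\Psi$ be as in (2). For a large $\sigma$, the closure of the range of $S_\sigma F$ on $\Cge$ is contained in $U$. Thus $A=\Psi\circ S_\sigma F$ lies in $B_+$. Put
\[
E=I-FA=(S_\sigma F-F)A .
\]
By Cauchy's estimate, $|E(s)|\leq\sigma\|F\|_\infty\|A\|_\infty/\re s$. So by Lemma~\ref{gap}(1) there is a matrix $Q$ in $B_{++}$ with $\|E-Q\|_\infty<1/2$. Since $\gamma(F)<\infty$, Corollary~\ref{approx} applies. For large $l$, the matrix $G=A+G_lQ$ lies in $B_+$, and
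\[
I-FG=(E-Q)+(I-FG_l)Q
\]
has norm less than $1$. Now use \eqref{corr}.

\medskip
(1)$\Rightarrow$(2). Enlarging $U$, we may assume that it is connected. Choose a sequence $(\varphi_k)$ which is uniformly dense in $\mathcal E_0$ and repeats each of its terms infinitely often. Choose $\eps_k>0$ with $\sum\eps_k<\operatorname{dist}(U,\mC^{m\times n}\setminus\Omega)$.

Let $\rho_1=1$. Given $\rho_k$, take first $R_k\geq k\rho_k$ and then $\rho_{k+1}>kR_k$ so large that $\psi_k(s):=\varphi_k(s/R_k)-z_0$ satisfies
\[
\|\tau_t\psi_k-\psi_k\|_\infty\leq\eps_k\ \text{ for }|t|\leq1,\qquad|\psi_k(s)|\leq\eps_k\ \text{ unless }\rho_k<|s|<\rho_{k+1}.
\]
The series
\[
F=z_0+\sum_{k\geq1}\psi_k
\]
converges locally uniformly on $\Cge$, and its values are within $\sum\eps_k$ of $U$. So they lie in a compact subset of $\Omega$. Hence \eqref{cc} holds and $\Cl(F)\subset\Omega$.

The first condition on $\psi_k$ shows that $F$ lies in $BUC$, and that $\tau_tF-F$ lies in $C_0$ for every $t$. Therefore
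\[
B=C_0+\{\Theta\circ F:\ \Theta:\mC^{m\times n}\to\mC\text{ continuous}\}
\]
is an invariant algebra. By (1), there is a $G$ in $B_+$ with $FG=I$. Choose a continuous $\Psi:\mC^{m\times n}\to\mC^{n\times m}$ such that $G-\Psi\circ F$ lies in $C_0$. We show that $\Psi|_U$ is the required map.

Fix $s\in i\mR\setminus\{0\}$. For large $k$ we have $\rho_k<|R_ks|<\rho_{k+1}$, and so
\[
F(R_ks)-\varphi_k(s)=\sum_{j\neq k}\psi_j(R_ks)\longrightarrow0,
\]
since the $j$th term is bounded by $\eps_j$ and tends to $0$. Given $\varphi\in\mathcal E_0$, pass to a subsequence with $\varphi_k\to\varphi$. Then $G(R_ks)\to\Psi(\varphi(s))$ boundedly on $i\mR\setminus\{0\}$. Consequently
\begin{equation}\label{ext}
(\Psi\circ\varphi)|_{i\mR}\text{ lies in }H^\infty,\qquad\varphi\cdot(\Psi\circ\varphi)=I\ \text{ on }i\mR .
\end{equation}
By Lemma~\ref{discs} and bounded convergence, \eqref{ext} holds for all $\varphi\in\mathcal E$. Constant maps give $z\Psi(z)=I$ on $U$. The maps $\varphi(s)=a+\frac{s-1}{s+1}b$ give
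\[
\oint_{|\zeta|=1}\Psi(a+\zeta b)\,d\zeta=0\qquad\text{whenever }\{a+\zeta b:|\zeta|\leq1\}\subset U .
\]
By Morera's theorem for circles, $\Psi|_U$ is holomorphic in each variable separately. Being continuous, it is holomorphic.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{few}]
We claim that $\Cl(f)$ is a single point for every $f\in B_+$. Suppose not. Then the outer boundary of the continuum $\Cl(f)\subset\mC$ has the cardinality of the continuum. Each point $w$ of the outer boundary is a peak point for the uniform closure of the polynomials on $\Cl(f)$; see \cite[Chapter II]{Ga}. Hence $\delta_w$ is the only probability measure on $\Cl(f)$ which represents evaluation of polynomials at $w$.

Let $M_w$ be the compact convex set of invariant means $\mu$ with $\mu(p\circ f)=p(w)$ for all polynomials $p$. It is nonempty by Lemma~\ref{gap}(2). For any invariant mean $\mu$ we have $\mu(p\circ f)=\mu(p\circ S_\sigma f)$, and so $|\mu(p\circ f)|\leq\max_{\Cl(f)}|p|$. Thus $p\mapsto\mu(p\circ f)$ is represented by a probability measure on $\Cl(f)$. By the uniqueness just noted, $M_w$ is a face of the set of invariant means. By the Krein--Milman theorem it contains an ergodic mean. The sets $M_w$ are disjoint, so there are at least continuum many ergodic means. This contradiction proves the claim.

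If $F$ satisfies \eqref{cc}, it follows that $\Cl(F)=\{z_0\}$ with $z_0$ of rank $m$. Theorem~\ref{dom} applies to a small ball $\Omega$ about $z_0$, with $\Psi(z)=z_0^*(zz_0^*)^{-1}$.

Finally, let $S_\infty f$ be the constant function whose value is the point of $\Cl(f)$. The maps $S_\sigma$, $\sigma\in[0,\infty]$, are unital endomorphisms of $B_+$, where $S_0$ is the identity. For each $f$, the map $\sigma\mapsto S_\sigma f$ is norm continuous on $[0,\infty]$. So $(\varphi,\sigma)\mapsto\varphi\circ S_\sigma$, which is the homotopy used in \cite{FS}, contracts $\mathfrak M(B_+)$ to a point.
\end{proof}

\section{The corona theorem fails for $A_0+D_+$}

We use the existence of relatively invariant measures for distal flows. It is a consequence of Furstenberg's structure theorem \cite{F2}; see \cite{Kn} and \cite{Gl}.

\begin{proposition}\label{rim}
Let $\pi:Y\to X$ be a continuous equivariant surjection between minimal distal flows on compact metric spaces. Then there are probability measures $\nu_x$ on $Y$, depending weak-$*$ continuously on $x\in X$, such that $\nu_x$ is carried by $\pi^{-1}(x)$ and $\nu_{\tau_tx}=(\tau_t)_*\nu_x$ for all $t$ and $x$.
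\end{proposition}

Choose $\eps_k>0$ with $2\sum_{k\geq1}\eps_k\leq1-\delta$, and let $a_k=1-\eps_k$. For $T_k>0$, consider the periodic inner function
\[
b_k(s)=\frac{e^{-2\pi s/T_k}+a_k}{1+a_ke^{-2\pi s/T_k}} .
\]
It satisfies $b_k(0)=1$, and $|b_k'|\leq L_k:=4\pi/(\eps_kT_k)$ on $\Cge$. It tends to $a_k$ as $\re s\to+\infty$.

Start with $T_0=1$ and $\sigma_0=0$. At step $k$, let $T_k$ be an integer multiple of $T_{k-1}$ so large that
\begin{equation}\label{Tk}
L_k(T_{k-1}+\sigma_{k-1})\leq\eps_k .
\end{equation}
Then $|b_k|\geq1-\eps_k$ for $0\leq\re s\leq\sigma_{k-1}$. So we can choose $\sigma_k>\sigma_{k-1}+1$ such that
\begin{equation}\label{strip}
|b_k(s)|\geq1-2\eps_k\qquad\text{unless }\sigma_{k-1}<\re s<\sigma_k .
\end{equation}
Since $L_k\leq\eps_k$, the products
\[
f_1=\prod_{k\text{ odd}}b_k,\qquad f_2=\prod_{k\text{ even}}b_k
\]
converge locally uniformly on $\Cge$ to Lipschitz inner functions. Each $s$ lies in at most one of the strips in \eqref{strip}, so $\max\{|f_1(s)|,|f_2(s)|\}\geq\prod(1-2\eps_k)\geq\delta$. Each $b_k$ has zeros, and they lie in the $k$th strip. Thus
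\begin{equation}\label{zeros}
\text{both $f_1$ and $f_2$ have zeros with arbitrarily large real part.}
\end{equation}

Let $f=(f_1,f_2)$ and $X=X(f)$. On the axis, $h=(f_1'/f_1,f_2'/f_2)$ is a uniformly convergent sum of periodic functions, so it is almost periodic. In particular, local and uniform convergence agree on $Z=X(h)$. We let $w\in\mT^2$ act on pairs by $wx=(w_1x_1,w_2x_2)$.

\begin{lemma}\label{hull}
The flow $X$ is distal, and $wX=X$ for all $w\in\mT^2$. There is a continuous equivariant map $x\mapsto h_x$ of $X$ onto $Z$, with $h_f=h$, whose fibres are the orbits of $\mT^2$.
\end{lemma}

\begin{proof}
Passing to limits of translates, we see that each $x\in X$ has the form
\[
x_j(i\omega)=x_j(0)\exp\Big(i\int_0^\omega h_{x,j}(it)\,dt\Big),\qquad|x_j(0)|=1\qquad(j=1,2),
\]
for a unique $h_x\in Z$. The map $x\mapsto h_x$ is equivariant and has closed graph. So it is continuous and onto. Clearly $h_x=h_y$ if and only if $y=wx$ for some $w\in\mT^2$.

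Suppose that $\|\tau_{t_k}x-\tau_{t_k}y\|_\varpi\to0$. By uniform continuity of $x\mapsto h_x$,
\[
\|h_x-h_y\|_\infty=\|\tau_{t_k}h_x-\tau_{t_k}h_y\|_\infty\to0 ,
\]
so $y=wx$. But then $|x_j-y_j|\equiv|1-w_j|$ on the axis, which forces $x=y$. Hence $X$ is distal.

Let $\zeta\in\mT$. The function $t\mapsto b_k(it)$ takes the value $\zeta$ on $[0,T_k]$. By \eqref{Tk}, there is a $t_k\in T_{k-1}\mZ\cap[0,T_k]$ with $|b_k(it_k)-\zeta|\leq\eps_k$. Then $\tau_{t_k}b_l=b_l$ for $l<k$, and by \eqref{Tk} again,
\[
|\tau_{t_k}b_k(s)-\zeta|\leq\eps_k(1+|s|),\qquad|\tau_{t_k}b_l(s)-1|\leq\eps_l(1+|s|)\quad(l>k).
\]
So $\tau_{t_k}f$ tends to $(\zeta f_1,f_2)$ along odd $k$, and to $(f_1,\zeta f_2)$ along even $k$. The action of $\mT^2$ is continuous and commutes with translations. Hence $(\zeta,1)$ and $(1,\zeta)$ map $X$ into itself for every $\zeta\in\mT$, and $wX=X$ follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{distal}]
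By Lemma~\ref{hull}, $f_1,f_2\in D_+$. Suppose that $f_1g_1+f_2g_2=1$, where $g=(g_1,g_2)$ lies in $A_0+D_+$. Apply Lemma~\ref{split} to the tuple formed by $f$ and the distal part of $g$. Translating the equation along the resulting sequence removes the part in $A_0$. So we may assume that $g$ lies in $D_+$.

The hull $Y$ of $(f,g)$ is then a minimal distal flow. Each $(x,y)\in Y$ lies in $BUC_+$ and satisfies $x_1y_1+x_2y_2=1$ on $\Cge$. Let $\nu_x$ be given by Proposition~\ref{rim} for the projection $Y\to X$. Since $X$ is invariant under $\mT^2$, we can average with respect to Haar measure:
\[
\lambda_x=\int_{\mT^2}\nu_{wx}\,dw .
\]
These probability measures are continuous and equivariant in $x$, and constant on the orbits of $\mT^2$. By Lemma~\ref{hull} and compactness, $\lambda_x$ is a continuous function of $h_x\in Z$. Define
\[
u(s)=\int_Yx_1(s)y_1(s)\,d\lambda_f(x,y)\qquad(s\in\Cge).
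\]
Then $u\in H^\infty$. By equivariance,
\[
u(i\omega)=\int_Yx_1(0)y_1(0)\,d\lambda_{\tau_\omega f}(x,y),
\]
which is a continuous function of $\tau_\omega h\in Z$. So $u\in AP_+$ by \eqref{SW}. By Lemma~\ref{gap}(3), $u(s)$ has a limit as $\re s\to+\infty$, uniformly in $\operatorname{Im}s$.

On the other hand, $\lambda_f$ is carried by the pairs $(x,y)$ with $x\in\mT^2f$. Hence $u=0$ at every zero of $f_1$. Since $x_1y_1=1-x_2y_2$, we also have $u=1$ at every zero of $f_2$. In view of \eqref{zeros}, this is a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} R. Arens and I. M. Singer, Generalized analytic functions, \emph{Trans. Amer. Math. Soc.} 81 (1956), 379--393.

\bibitem{Bot} A. B\"ottcher, On the corona theorem for almost periodic functions, \emph{Integral Equations Operator Theory} 33 (1999), 253--272.

\bibitem{Ca} L. Carleson, Interpolations by bounded analytic functions and the corona problem, \emph{Ann. of Math.} 76 (1962), 547--559.

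\bibitem{El} R. Ellis, Distal transformation groups, \emph{Pacific J. Math.} 8 (1958), 401--405.

\bibitem{FS} M. Frentz and A. Sasane, A subalgebra of the Hardy algebra relevant in control theory and its algebraic-analytic properties, arXiv:1305.1452 (2013).

\bibitem{Fuh} P. A. Fuhrmann, On the corona theorem and its application to spectral problems in Hilbert space, \emph{Trans. Amer. Math. Soc.} 132 (1968), 55--66.

\bibitem{F1} H. Furstenberg, Strict ergodicity and transformation of the torus, \emph{Amer. J. Math.} 83 (1961), 573--601.

\bibitem{F2} H. Furstenberg, The structure of distal flows, \emph{Amer. J. Math.} 85 (1963), 477--515.

\bibitem{Ga} T. W. Gamelin, \emph{Uniform Algebras}, Prentice-Hall, 1969.

\bibitem{GS} T. T. Georgiou and M. C. Smith, Optimal robustness in the gap metric, \emph{IEEE Trans. Automat. Control} 35 (1990), 673--686.

\bibitem{Gl} S. Glasner, Relatively invariant measures, \emph{Pacific J. Math.} 58 (1975), 393--410.

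\bibitem{Kn} A. W. Knapp, Distal functions on groups, \emph{Trans. Amer. Math. Soc.} 128 (1967), 1--40.

\bibitem{Mi} E. Michael, Continuous selections. I, \emph{Ann. of Math.} 63 (1956), 361--382.

\bibitem{M1} P. S. Muhly, Function algebras and flows, \emph{Acta Sci. Math. (Szeged)} 35 (1973), 111--121.

\bibitem{M2} P. S. Muhly, Function algebras and flows II, \emph{Ark. Mat.} 11 (1973), 203--213.

\bibitem{RS} L. Rodman and I. M. Spitkovsky, Algebras of almost periodic functions with Bohr--Fourier spectrum in a semigroup: Hermite property and its applications, arXiv:0804.1945 (2008).

\bibitem{ST} A. Sasane and S. Treil, Estimates in corona theorems for some subalgebras of $H^\infty$, \emph{Ark. Mat.} 45 (2007), 351--380.

\bibitem{Sh} B. A. Shcherbakov, The comparability of the motions of dynamical systems with regard to the nature of their recurrence (Russian), \emph{Differ. Uravn.} 11 (1975), 1246--1255.

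\bibitem{T1} J. Tanaka, Corona problem and flows, \emph{J. Funct. Anal.} 102 (1991), 360--378.

\bibitem{T2} J. Tanaka, Flows in fibers, \emph{Trans. Amer. Math. Soc.} 343 (1994), 779--804.

\bibitem{TW} S. Treil and B. D. Wick, The matrix-valued $H^p$ corona problem in the disk and polydisk, \emph{J. Funct. Anal.} 226 (2005), 138--172.

\bibitem{Ve} W. A. Veech, Almost automorphic functions on groups, \emph{Amer. J. Math.} 87 (1965), 719--751.

\bibitem{Vi} M. Vidyasagar, \emph{Control System Synthesis: A Factorization Approach}, MIT Press, 1985.

\bibitem{X} J. Xia, Conditional expectations and the corona problem of ergodic Hardy spaces, \emph{J. Funct. Anal.} 64 (1985), 251--274.

\end{thebibliography}

\end{document}
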